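# Critical width for non-perturbative three-dimensional φ⁴ theory on cosine neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural network field theory replaces the free measure in a path integral by the law of a random network. Perturbation theory indicates that its finite-width errors cannot be renormalized, and suggests that the width $N$ must exceed the number of modes below the cutoff $\Lambda$. We determine the required power of $\Lambda$ non-perturbatively for $\phi^4$ theory on a fixed three-dimensional torus. We use single-layer cosine networks with Gaussian output weights and the local quartic interaction. If momenta are drawn in proportion to the propagator, then $N\ge\Lambda^2(\log\Lambda)^A$ neurons reproduce the generating functional with error at most $\Lambda^2(\log\Lambda)^A/N$, at any positive coupling and large cutoff. Here $A$ is an absolute constant, and no finite-width counterterm is needed. This constructs the $\Phi^4_3$ measure from fields that excite a vanishing fraction of the roughly $\Lambda^3$ modes. The exponent two is optimal. With the field theory counterterms and $N\le\Lambda^{2-\epsilon}$, the field collapses into the wells of the bare potential, for every momentum density that gives the zero mode probability at least $e^{-\Lambda}$.

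## I. Introduction

Neural network field theory (NNFT) represents a Euclidean field as the output of a random network [1, 2]. A wide layer of cosine neurons produces a free field, and reweighting the parameters by a local interaction produces an interacting one. Both statements concern infinite width at fixed cutoff. A simulation has finite width and must approach the continuum, which raises two questions:

1. Do the finite-width errors stay under control as the cutoff is removed at fixed coupling?
2. If so, how fast must the width grow with the cutoff?

Sen and Vaidya [3] studied these questions in perturbation theory. They found cutoff-sensitive $1/N$ corrections that cannot be absorbed in the bare mass and coupling, even after modifying the quartic vertex. In $d$ dimensions their estimates require $N\gg(\Lambda\xi)^d$, where $\xi$ is the correlation length. For $d=3$ they also require a coupling that decreases with the cutoff. They left open whether some version of the architecture defines $\phi^4$ theory non-perturbatively.

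Several later works bear on this problem. Zhang [4] showed that drawing momenta in proportion to the propagator, as in random Fourier features [5], minimizes the finite-width variance within a family of architectures. We adopt that momentum density. The closest rigorous result is due to Frank [6], who constructed finite-volume $\phi^4_2$ from a frozen hidden layer of width of order $\Lambda^4\log\Lambda$ and left three dimensions open. Jejjala and Robinson [7] realized the lattice theory exactly with one weight per site, and observed that a narrower cosine network is confined to a null set of the lattice measure. General representation theorems and obstructions to exact realization at finite width appear in [8, 9]. Non-Gaussian approximations of other kinds are studied in [10].

In this paper we answer both questions on the three-dimensional torus, for cosine networks with Gaussian output weights. The errors can be controlled at every coupling, and the critical width is $\Lambda^2$ up to logarithms. This is a full power of $\Lambda$ below the number of modes.

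The scale is set by the tadpole $c=G(0)\asymp\Lambda$. The wells of the Wick-ordered potential have depth of order $c^2$, and moving $N$ neurons into a well costs entropy of order $N\log\Lambda$ at most. A narrower network therefore falls in. The main work is to show that a slightly wider one does not, and that it then agrees with the field theory.

Our proof uses the variational method of Barashkov and Gubinelli [11], including their shift of the drift, together with Lindeberg's replacement method [12]. Two further steps are needed. One is a stability estimate for sparse covariances with no smoothness in momentum space, uniform over all background fields. The other uses this uniformity to control atypical hidden layers.

Section II defines the networks and states the results. Section III treats the free theory at finite $N$, and Section IV bounds the interacting theory. Section V compares it with the field theory. Section VI proves the collapse of narrow networks, and Section VII takes the continuum limit. We summarize in Section VIII. The stability estimate is proved in the Appendix.

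## II. Cosine networks for φ⁴ theory

We work on $\mathbb T=(\mathbb R/2\pi\mathbb Z)^3$, with $dx$ normalized to total mass one. Other fixed volumes follow by rescaling. Write
$$\hat f(k)=\int e^{-ik\cdot x}f\,dx,\qquad |f|_1=\sum_k|\hat f(k)|,\qquad \|f\|_{H^{-s}}^2=\sum_k(1+k^2)^{-s}|\hat f(k)|^2 .$$
Let $\mathcal H$ be the space of real trigonometric polynomials with momenta $|k|\le\Lambda$. For $m>0$ the propagator and the tadpole are
$$\hat G(k)=\frac{\rho_\Lambda(k)^2}{k^2+m^2},\qquad c=G(0)=\sum_k\hat G(k)\asymp\Lambda .$$
The cutoff factor $\rho_\Lambda$ is even and takes values in $[0,1]$. It equals one for $|k|\le\Lambda/4$ and zero for $|k|>\Lambda$.

Let $p$ be a strictly positive probability distribution on the support of $\hat G$. The network field is
$$\phi(x)=\sum_{i=1}^N\sqrt{\frac{2\hat G(k_i)}{Np(k_i)}}\;a_i\cos(k_i\cdot x+\theta_i).\tag{1}$$
All parameters are independent. The $a_i$ are standard Gaussians, the $\theta_i$ are uniform phases, and the $k_i$ have law $p$. The covariance of $\phi$ is exactly $G$. Uniform $p$ gives the periodic version of the network in [2, 3]. The choice $p=\hat G/c$ gives every neuron the same prefactor $\sqrt{2c/N}$. We call $\omega=(k_i,\theta_i)_{i\le N}$ the hidden layer.

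For $\lambda>0$ the interaction is
$$V(\phi)=\int\big(\lambda:\!\phi^4\!:+\,\mu:\!\phi^2\!:\big)\,dx ,$$
where $:\!\phi^r\!:\,=H_r(\phi;c)$ is the Hermite polynomial of variance $c$. The generating functionals are
$$Z_N(J)=\mathbb E\,e^{-V(\phi)+\int J\phi},\qquad Z_N(J\,|\,\omega)=\mathbb E\big[e^{-V(\phi)+\int J\phi}\,\big|\,\omega\big].$$
We write $\langle\cdot\rangle_N$ for the normalized expectation with weight $e^{-V}$. The subscript $\infty$ denotes the field theory with the same cutoff, in which $\phi$ is Gaussian with covariance $G$ before reweighting.

**Theorem 1 (wide networks).** *There is an absolute constant $A$ with the following property. Fix $m,\lambda>0$ and $R\ge1$, let $\Lambda\ge\Lambda_0(m,\lambda,R)$, and take $p=\hat G/c$. Suppose that $|\mu|\le R\log\Lambda$ and*
$$\delta:=\frac{\Lambda^2(\log\Lambda)^A}{N}\le1 .$$
*Then every complex source with $|J|_1\le R$ satisfies*
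$$|Z_N(J)-Z_\infty(J)|\le\delta\,Z_\infty(\operatorname{Re}J),\tag{2}$$
$$\mathbb E\,|Z_N(J\,|\,\omega)-Z_\infty(J)|^2\le\delta\,Z_\infty(\operatorname{Re}J)^2 .\tag{3}$$

The source may carry any momenta, so the special kinematic points of [3] need not be avoided. Equation (3) shows that the hidden layer can be drawn once and frozen. The path integral then becomes an integral over the $N$ output weights.

**Theorem 2 (narrow networks).** *Fix $m,\lambda>0$ and $R\ge1$, and let $\Lambda\ge\Lambda_0(m,\lambda,R)$. Let $N$ and $p$ be arbitrary, let $|\mu|\le\Lambda^R$, and put $c_*=\max(0,\,3c-\mu/2\lambda)$. Then*
$$\Big\langle\int(\phi^2-c_*)^2\,dx\Big\rangle_N\le C\Big(N\log(N\Lambda)+c_*+\log\frac1{p(0)}\Big),\tag{4}$$
*where $C$ depends only on $m,\lambda,R$.*

For the continuum limit we use the following known result [11, Theorem 1 and Lemma 4]. With a smooth cutoff there is a counterterm $\mu_\Lambda=O(\log\Lambda)$ such that, for every $s>1/2$, the law of $\phi$ under $\langle\cdot\rangle_\infty$ converges weakly in $H^{-s}$ to the $\Phi^4_3$ measure. Moreover,
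$$\sup_\Lambda\big\langle e^{t\|\phi\|_{H^{-s}}}\big\rangle_\infty<\infty\qquad\text{for all }t>0.\tag{5}$$

**Corollary 3 (critical width).** *Fix $m,\lambda>0$, use this cutoff, and let $\Lambda\to\infty$.*

*(a) Let $\mu=\mu_\Lambda$, $p=\hat G/c$ and $\delta\to0$. Then the interacting network converges weakly to $\Phi^4_3$ in $H^{-s}$ for every $s>1/2$. Each Schwinger function with fixed smooth test functions differs from that of the cutoff field theory by $O(\delta)$.*

*(b) Let $\mu=\mu_\Lambda$, $p(0)\ge e^{-\Lambda}$ and $N\le\Lambda^\gamma$ with $1<\gamma<2$. Then $\|\phi\|_{H^{-s}}\to\infty$ in probability for every $s\in(1/2,1/\gamma)$.*

*(c) The field theory and the networks in (a) satisfy $\langle\phi(x)^2\rangle\sim c$ and $\operatorname{Var}\phi(x)^2\sim2c^2$. If $p(0)\ge e^{-\Lambda}$ and $N=o(\Lambda^2/\log\Lambda)$, no polynomially bounded choice of $\mu$ gives both relations.*

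**Conventions.** Put $\ell=\log\Lambda$, and assume throughout that $\Lambda$ is large. The symbol $\lesssim$ hides constants depending on the fixed parameters. We write $X\preceq Y$ for $X\le\ell^{O(1)}Y$, where the exponent is an absolute constant. In Sections III–V we take $p=\hat G/c$ and $|\mu|\le R\ell$. We set
$$\varepsilon=\frac cN,\qquad\eta=N\varepsilon^2=\frac{c^2}N,$$
and assume $\eta\le\ell^{-A_0}$ for a sufficiently large absolute constant $A_0\ge7$.

## III. Free field theory at finite N

We will pass between widths by splitting neurons, so we allow unequal variances. A *mixed network* is a field
$$\phi=\sum_i\xi_i,\qquad\xi_i(x)=\sqrt{2\varepsilon_i}\,a_i\cos(k_i\cdot x+\theta_i),$$
with at most $2N$ neurons. Its variances are deterministic and satisfy $0\le\varepsilon_i\le\varepsilon$ and $c-\varepsilon\le\sum_i\varepsilon_i\le c$. Given $\omega$, this field is Gaussian.

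Let $K_j=2^j\ell^6$, and let $n$ be the first index with $K_n\ge\Lambda$. Then $n+1\le2\ell$. Define momentum shells
$$S_0=\{|k|\le K_0\},\qquad S_j=\{K_{j-1}<|k|\le K_j\}\quad(1\le j\le n).$$
Let $G_j$ be the part of $G$ with momenta in $S_j$, so that $G_j(0)\lesssim K_j$.

Consider a sum $W=\sum_{j=0}^nw_j$ of independent centered Gaussian fields in $\mathcal H$, with covariances $\mathcal C_j$. We call $W$ *regular* if
$$|\mathcal C_j(x,y)-G_j(x-y)|\le1\qquad\text{for all }j,x,y,\tag{R1}$$
$$\Big\|\sum_{i\ge j}\mathcal C_i\Big\|_{L^2\to L^2}\le\beta_j:=\frac{\ell^{-5}}{K_j}\qquad\text{for }j\ge1.\tag{R2}$$
A hidden layer is regular if the conditional field is regular, where $w_j$ is the sum of the neurons with $k_i\in S_j$. These conditions allow almost all modes to be empty.

Let $d(\omega)$ be the least number of pairs $(k_i,\theta_i)$ that must be changed to make $\omega$ regular.

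**Lemma 4.** *The hidden layer of a mixed network is regular with probability at least $1/2$, and*
$$\mathbb E\exp\big(\varepsilon^2d(\omega)^2/8\eta\big)\le3.\tag{6}$$

*Proof.* **Position space.** We follow the uniform approximation argument of [5]. The kernel $\mathcal C_j(x,y)$ is a sum of at most $2N$ independent terms bounded by $2\varepsilon$. Its mean is within $\varepsilon$ of $G_j(x-y)$. By Hoeffding's inequality, it deviates from its mean by more than $1/4$ with probability at most $2e^{-1/(256\eta)}$. Both kernels have Lipschitz constant $O(\Lambda^2)$. A union bound over $j$ and a grid of $O(\Lambda^{12})$ pairs $(x,y)$ gives (R1) with probability $1-o(1)$.

**Momentum space.** The conditional covariance is block diagonal over the pairs $\{k,-k\}$. A block has trace at most $2\tau_k$, where $\tau_k=\sum_i\varepsilon_i\mathbf 1\{k_i=\pm k\}$. Since $e^t\le1+2t$ on $[0,1]$, we have $\mathbb Ee^{\tau_k/\varepsilon}\le e^{4\hat G(k)/\varepsilon}$. Hence
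$$\mathbb P\big(\tau_k>4\hat G(k)+4\ell\varepsilon\big)\le\Lambda^{-4}.$$
With probability $1-o(1)$ none of these $O(\Lambda^3)$ events occurs. The norm in (R2) is then $\lesssim K_j^{-2}+\ell\varepsilon\lesssim\ell^{-6}/K_j$, because $\varepsilon=\eta/c$ and $K_j\lesssim c$. This proves (R2).

**Distance to regularity.** For a product measure on $n'$ coordinates and any event $E$, the Hamming distance to $E$ satisfies $\mathbb P(E)\,\mathbb P(d\ge t)\le e^{-t^2/2n'}$ [13]. Thus $\mathbb P(d\ge t)\le2e^{-t^2/4N}$. Integration gives $\mathbb Ee^{d^2/8N}\le3$, which is (6). ∎

## IV. Interacting theory at finite N

### A. Stability in a background field

We say that a potential
$$U(\phi)=\int\Big(\lambda:\!\phi^4\!:+\sum_{r=0}^3g_r(x):\!\phi^r\!:\Big)dx$$
has *size* $b\ge1$ if $\|g_r\|_\infty\le b^{4-r}$ for each $r$. Let
$$\mathcal E=12\lambda^2\int G^4\,dx$$
be the second-order vacuum term. The Hausdorff–Young inequality gives $\mathcal E\lesssim\Lambda$.

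**Proposition 5.** *Let $W$ be regular and let $U$ have size $b$. For every bounded deterministic real function $\psi$,*
$$\log\mathbb E\,e^{-U(W+\psi)}\le\mathcal E+\ell^{O(1)}b^4.\tag{7}$$
*If $g_3=0$, then also $\log\mathbb E\,e^{-U(W)}\ge\mathcal E-\ell^{O(1)}b^4$.*

The proof is in the Appendix. The right side of (7) does not depend on $\psi$. This lets us treat any troublesome neurons as a background.

### B. Averaging over the hidden layer

A neuron couples to the rest of the field through Fourier coefficients of Wick powers. These are controlled by
$$M(\phi)=\max_{1\le r\le3}\ \max_{q\in\mathbb Z^3}\Big|\int e^{-iq\cdot x}:\!\phi^r\!:dx\Big| .$$
Mark any two neurons, and label them $1$ and $2$.

**Lemma 6.** *Every mixed network satisfies*
$$\mathbb E\big[e^{-V+\ell M+|a_1|+|a_2|}\,\big|\,\omega\big]\le\exp\big(\mathcal E+\ell^{O(1)}(1+\varepsilon^2d(\omega)^2)\big).\tag{8}$$
*For regular $\omega$ we have $\mathbb E[e^{-V}|\,\omega]\ge\exp(\mathcal E-\ell^{O(1)})$. Consequently*
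$$\big|\log\mathbb Ee^{-V}-\mathcal E\big|\preceq1,\qquad\log\big\langle e^{\ell M+|a_1|+|a_2|}\big\rangle\preceq1.\tag{9}$$

*Proof.* The lower bound is Proposition 5.

For (8), note that $e^{\ell M}$ is at most a sum of $O(\Lambda^3)$ terms $\exp(2\ell\int g:\!\phi^r\!:)$. Here $r\le3$, and $g$ is $\pm\cos(q\cdot x)$ or $\pm\sin(q\cdot x)$ with $|q|\le3\Lambda$. It therefore suffices to replace $V-\ell M$ by a potential $U$ of size $O(\ell)$.

Fix $\omega$, and choose a regular $\omega'$ that differs from it at $d(\omega)$ indices. Let $I$ consist of these indices and the two marked ones. Let $\chi$ be the sum over $i\in I$ of replacement neurons, with hidden parameters from $\omega'$ and fresh Gaussian weights. Put
$$\psi=\sum_{i\in I}\xi_i,\qquad W=\chi+\sum_{i\notin I}\xi_i .$$
Then $W$ is regular and independent of $(a_i)_{i\in I}$, and $W+\psi=\phi+\chi$. The variance $c'(x)$ of $\chi(x)$ is at most $2\varepsilon(d(\omega)+2)$.

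Let $U'$ be $U$ with the Wick constant $c$ replaced by $c+c'(x)$. The identity $\mathbb E_\chi H_r(\phi+\chi;c+c')=H_r(\phi;c)$ and Jensen's inequality give
$$e^{-U(\phi)}\le\mathbb E_\chi\,e^{-U'(W+\psi)} .$$
Re-expanded in the original Wick powers, $U'$ has a size $b$ with $b^4\lesssim\ell^4+\varepsilon^2d(\omega)^2$. Apply (7) conditionally on $(a_i)_{i\in I}$. The result does not depend on these weights, so we can multiply by $e^{|a_1|+|a_2|}$ and integrate. This proves (8).

Finally, average over $\omega$. For $A_0$ large, the factor $\exp(\ell^{O(1)}\varepsilon^2d^2)$ has mean at most $3$ by (6). Regular layers have probability at least $1/2$. This gives (9). ∎

### C. Moments in the presence of an observable

Call a pair of smooth functions $(F,F_*)$ on $\mathcal H$ *admissible* if $|F|\le F_*$ and, for a fixed constant $\kappa$,
$$|\log F_*|\le\kappa(\ell+M),\qquad|\partial_h^rF|+|\partial_h^rF_*|\le\kappa\,|h|_1^r\,F_*\quad(1\le r\le4).$$
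Here $\partial_h$ is the derivative in the direction $h\in\mathcal H$. We need two examples:

- $F=e^{\int J\phi}$ and $F_*=|F|$, with $|J|_1\le R$;
- $F=F_*=1+\|\phi\|_{H^{-s}}^2$, with $s\ge0$.

Their admissibility follows from $|\int J\phi|\le|J|_1M$, from $\|\phi\|^2_{H^{-s}}\lesssim\Lambda^3M^2$, and from $\|h\|_{H^{-s}}\le|h|_1$.

**Lemma 7.** *Let $T=1+M+|a_1|+|a_2|$. For every mixed network and admissible pair,*
$$\mathbb E\big[F_*e^{-V}T^8\big]\preceq\mathbb E\big[F_*e^{-V}\big].$$

*Proof.* By (9) and Jensen's inequality, $\langle M\rangle\preceq1$. Hence $\log\langle F_*\rangle\ge\langle\log F_*\rangle\ge-\ell^{O(1)}$. Since $\kappa+1\le\ell$, equation (9) also gives $\log\langle F_*e^T\rangle\le\ell^{O(1)}$. Under the probability measure proportional to $F_*e^{-V}d\mathbb P$, the event $T>\ell^{O(1)}+t$ thus has probability at most $e^{-t}$. Integrating this tail proves the claim. ∎

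## V. Non-perturbative bound on the finite-width error

**Proposition 8.** *For every admissible pair,*
$$\big|\mathbb E_N[Fe^{-V}]-\mathbb E_\infty[Fe^{-V}]\big|\preceq\eta\,\mathbb E_\infty[F_*e^{-V}].\tag{10}$$

*Proof.* **Splitting one neuron.** Take a network whose neurons have variances $\varepsilon$ or $\varepsilon/2$, with total variance $c$. Select a neuron of variance $\varepsilon$, and let $\chi$ be the sum of the others. Let $h$ denote either the selected neuron or the sum of two new independent neurons of variance $\varepsilon/2$. In both cases $h$ is symmetric, is independent of $\chi$, and has covariance $G/N$.

Mark the neurons in $h$, so that $|h|_1\le\sqrt{2\varepsilon}\,(|a_1|+|a_2|)$. For $0\le t\le1$ the field $\chi+th$ is a mixed network. Define
$$f_h(t)=\mathbb E\big[(Fe^{-V})(\chi+th)\big],$$
and define $f_h^*$ in the same way from $F_*$.

Each derivative $\partial_h^rV$ is the integral of $h^r$ against a Wick polynomial of degree at most three, with coefficients $O(\ell)$. Since $|h^r|_1\le|h|_1^r$,
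$$|\partial_h^rV|\lesssim\ell\,(1+M)\,|h|_1^r\qquad(1\le r\le4).$$
The product rule and Lemma 7 now give
$$|f_h^{(r)}(t)|+|f_h^{*(r)}(t)|\preceq\varepsilon^{r/2}f_h^*(t)\qquad(1\le r\le4).\tag{11}$$
Differentiation under the expectation is justified because $V$ grows quartically on the finite-dimensional space $\mathcal H$, while $M$ grows at most cubically.

As $\varepsilon\lesssim1/\Lambda$, the case $r=1$ shows that $f_h^*(t)/f_h^*(0)\in[1/2,2]$. The function $f_h$ is even. The values $f_h(0)$ and $f_h''(0)$ are the same for both choices of $h$, since the covariances agree. The same holds for $f_h^*$.

Taylor's theorem with $r=4$ in (11) therefore bounds the effect of one splitting. It changes each of $\mathbb E[Fe^{-V}]$ and $\mathbb E[F_*e^{-V}]$ by at most $\ell^{O(1)}\varepsilon^2\,\mathbb E[F_*e^{-V}]$.

**Iteration.** Splitting all $N$ neurons produces the network of width $2N$. Repeat at widths $2N,4N,\dots$, where the hypothesis on $\eta$ continues to hold. The relative errors sum to at most
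$$\ell^{O(1)}\sum_{j\ge0}2^jN\Big(\frac c{2^jN}\Big)^2=2\ell^{O(1)}\eta .$$
For $A_0$ large this is at most $1/4$. All intermediate values of $\mathbb E[F_*e^{-V}]$ then lie within a factor two of one another.

At fixed $\Lambda$ the functions $Fe^{-V}$ and $F_*e^{-V}$ are bounded and continuous on $\mathcal H$. By the central limit theorem, their expectations converge to the field theory values. Summing the errors gives (10). ∎

**Proof of Theorem 1.** Choose $A$ larger than $A_0$ and the exponents above. Equation (2) is then Proposition 8 with $F=e^{\int J\phi}$.

For (3), take two replicas $\phi^1,\phi^2$ with the same hidden layer and independent output weights. Replace $V$, $M$, $|h|_1$ and the marked weights by their sums over the replicas. Conditional expectations given $\omega$ factorize, so the two conditional bounds of Lemma 6 are squared. By (6), equation (9) then holds with $2\mathcal E$ in place of $\mathcal E$.

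The proofs of Lemma 7 and Proposition 8 now apply without change. In particular, both choices of $h=(h^1,h^2)$ have covariance $\operatorname{diag}(G,G)/N$. At infinite width the replicas are therefore independent. Taking $F=\exp(\int J\phi^1+\int\bar J\phi^2)$ gives
$$\Big|\,\mathbb E|Z_N(J|\omega)|^2-|Z_\infty(J)|^2\Big|\preceq\eta\,Z_\infty(\operatorname{Re}J)^2 .$$
Expand the square in (3), and use (10) for $\mathbb EZ_N(J|\omega)=Z_N(J)$. This proves (3) after increasing $A$. ∎

## VI. Collapse of narrow networks

**Proof of Theorem 2.** We return to the general network (1) and write $p_0=p(0)$. Subtract from $V$ its value at the constant field $\sqrt{c_*}$, and call the result $\tilde V$. Completing the square gives
$$\tilde V(\phi)\ge\lambda\int(\phi^2-c_*)^2dx .$$
Since $\langle e^{\tilde V}\rangle_N=1/\mathbb Ee^{-\tilde V}$, Jensen's inequality yields
$$\lambda\Big\langle\int(\phi^2-c_*)^2\Big\rangle_N\le-\log\mathbb Ee^{-\tilde V}.\tag{12}$$

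Put $\tau=\Lambda^{-R}$. If $\|\phi-\sqrt{c_*}\|_\infty\le\tau$, then $\tilde V\le1$. We bound the prior probability of this event from below by dividing the neurons into two groups.

1. **The first $r=\lceil Np_0\rceil$ neurons build the constant.** Require $k_i=0$ and $|\cos\theta_i|\ge1/2$. This has probability $(2p_0/3)^r$, and $r\log(1/p_0)\le N+\log(1/p_0)$. Given these parameters, the neurons sum to a constant Gaussian field with variance between $1/(2m^2)$ and $2/(m^2p_0)$. It lies within $\tau/2$ of $\sqrt{c_*}$ with probability
$$\gtrsim\tau\sqrt{p_0}\,\exp\big(-m^2(\sqrt{c_*}+1)^2\big).$$

2. **The remaining neurons are switched off.** The squared prefactor in (1) has mean $2c/N$, so it is at most $4c$ with probability at least $1/2$. Each neuron therefore has supremum norm at most $\tau/2N$ with probability $\gtrsim\tau/(N\sqrt c)$.

Multiplying these probabilities gives
$$-\log\mathbb Ee^{-\tilde V}\lesssim N\log(N\Lambda)+c_*+\log(1/p_0).$$
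Together with (12), this proves (4). ∎

A band-limited field whose square is nearly constant cannot oscillate rapidly. The next lemma makes this quantitative.

**Lemma 9.** *For $\phi\in\mathcal H$ and $Q=\phi^2-c_*$,*
$$c_*\|\nabla\phi\|_2^2\le12\Lambda^2\|Q\|_2^2 .$$

*Proof.* Let a prime denote one coordinate derivative. Bernstein's inequality gives $\|Q'\|_2\le2\Lambda\|Q\|_2$ and $\|\phi''\|_4\le\Lambda\|\phi'\|_4$. Integrating by parts,
$$\|\phi'\|_4^4=-\tfrac32\int Q'\phi'\phi''\le3\Lambda^2\|Q\|_2\|\phi'\|_4^2 .$$
Thus $\|\phi'\|_4^2\le3\Lambda^2\|Q\|_2$. Integrating the identity $c_*\phi'^2=Q'^2/4-Q\phi'^2$ now gives $c_*\|\phi'\|_2^2\le4\Lambda^2\|Q\|_2^2$. Sum over the three coordinates. ∎

## VII. Continuum limit

We now prove Corollary 3.

**Part (a).** By (2), for $\delta\le1/2$,
$$\Big|\frac{Z_N(J)}{Z_N(0)}-\frac{Z_\infty(J)}{Z_\infty(0)}\Big|\le4\delta\,\frac{Z_\infty(\operatorname{Re}J)}{Z_\infty(0)} .$$
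For imaginary $J$, this shows that the characteristic functionals converge to that of $\Phi^4_3$.

Apply Proposition 8 to $F=1+\|\phi\|^2_{H^{-s'}}$ with $1/2<s'<s$. Together with (5), it bounds $\langle\|\phi\|^2_{H^{-s'}}\rangle_N$ uniformly. The embedding $H^{-s'}\subset H^{-s}$ is compact, so the laws are tight in $H^{-s}$ and converge there.

For Schwinger functions, take $J=\sum_iz_if_i$ with $|z_i|\le1$. The right side above is $O(\delta)$ by (5). Cauchy's formula gives the same bound for the derivatives at $z=0$.

**Part (b).** Here $c_*=3c+O(\ell)$. Theorem 2 and Markov's inequality give $\|Q\|_2^2\le\Lambda^\gamma\ell^2$ with probability tending to one. On this event
$$\|\phi\|_2^2\ge c_*-\|Q\|_2\ge c,$$
and Lemma 9 gives $\|\nabla\phi\|_2^2/\|\phi\|_2^2\lesssim\Lambda^\gamma\ell^2$. Apply Jensen's inequality to the convex function $t\mapsto(1+t)^{-s}$, with weights $|\hat\phi(k)|^2/\|\phi\|_2^2$:
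$$\|\phi\|^2_{H^{-s}}\ge\|\phi\|_2^2\Big(1+\frac{\|\nabla\phi\|_2^2}{\|\phi\|_2^2}\Big)^{-s}\gtrsim\Lambda^{1-\gamma s}\ell^{-2s}.$$
This diverges when $s<1/\gamma$.

**Part (c).** All the interacting laws are translation invariant. For the networks in (a), equation (9) gives $|\langle:\!\phi^2\!:\rangle|\le\langle M\rangle\preceq1$. It also gives $\log\mathbb Ee^{-V}=O(\Lambda)$ at each of the couplings $\lambda/2$, $\lambda$ and $3\lambda/2$. Convexity in the coupling then implies $\langle:\!\phi^4\!:\rangle=O(\Lambda)$. Hence $\langle\phi^2\rangle\sim c$ and
$$\operatorname{Var}\phi^2=2c^2+\langle:\!\phi^4\!:\rangle+4c\langle:\!\phi^2\!:\rangle-\langle:\!\phi^2\!:\rangle^2\sim2c^2 .$$
The bounds are uniform in $N$, so they pass to the field theory.

Now suppose that $N=o(\Lambda^2/\ell)$ and $\langle\phi^2\rangle_N\sim c$. Let $D$ be the left side of (4). Then $c_*\le\langle\phi^2\rangle_N+\sqrt D$, so (4) gives $D\le o(\Lambda^2)+C\sqrt D$. Therefore $\operatorname{Var}\phi^2\le D=o(c^2)$. ∎

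## VIII. Summary and outlook

We have shown that a cosine network defines three-dimensional $\phi^4$ theory non-perturbatively in finite volume, at every positive coupling. The construction keeps the local quartic vertex and the counterterms of the field theory. Once momenta are drawn from the propagator, all finite-width effects on the generating functional are together bounded by $\Lambda^2/N$ times a power of $\log\Lambda$.

Each sample excites at most $2N$ Fourier modes. Near the critical width this is a fraction $\Lambda^{-1}(\log\Lambda)^{O(1)}$ of those available. The number of modes is therefore not the relevant resource count. Among the networks considered here, the exponent is fixed by the square of the tadpole.

The results have several limits. The volume is fixed, and a logarithmic gap remains between the two bounds. Both theorems assume Gaussian output weights and the local vertex, so they do not cover the fixed amplitudes of [4] or the modified vertex of [3]. Part (b) of Corollary 3 keeps the field theory counterterm. With a retuned mass, a narrow network might imitate a theory with a lower cutoff, although by part (c) it cannot reproduce the local correlators at cutoff $\Lambda$.

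It would be interesting to identify the limit at $N\asymp\Lambda^2$, and to learn whether freezing both the hidden layer and the amplitudes lowers the exponent. We have not addressed four dimensions.

## Appendix: Proof of the stability estimate

We prove Proposition 5. For a random field, $\|\cdot\|_p$ denotes the norm in $L^p(\mathbb P\otimes dx)$, while $\|\cdot\|$ is the spatial $L^2$ norm. We use three standard facts about Wiener chaos [14]: the product formula, hypercontractivity, and the exponential tail of a second-chaos variable.

Let $\mathcal C=\sum_j\mathcal C_j$ and define
$$\Gamma(x)=\sum_{j=0}^n\big(|G_j(x)|+1\big).$$
By Hausdorff–Young, $\|G_j\|_3\lesssim1$ for $j\ge1$ and $\|G_0\|_3\lesssim\ell$. Together with (R1), this gives
$$\|\Gamma\|_3\lesssim\ell,\qquad\sum_j|\mathcal C_j(x,y)|\le\Gamma(x-y),\qquad|\mathcal C(x,y)-G(x-y)|\le2\ell .$$
In particular, $\big|12\lambda^2\iint\mathcal C^4-\mathcal E\big|\preceq1$.

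Re-expand $U$ in Wick powers of variance $\mathcal C(x,x)$. Then translate its argument by $g_3/4\lambda$, which removes the cubic term and changes $\psi$. These steps multiply the size $b$ by $O(\ell)$ at most, and they leave $\psi$ unchanged if $g_3=0$. We may thus assume that $g_3=0$ and that Wick ordering refers to $\mathcal C(x,x)$.

### 1. Variational formula

Let $B_t$, $0\le t\le n+1$, be a standard Brownian motion in $\mathcal H$, with filtration $\mathcal F_t$. Put $\sigma_t=\mathcal C_j^{1/2}$ for $t\in[j,j+1)$, and $W_t=\int_0^t\sigma\,dB$. We realize $W=W_{n+1}$ and $w_j=W_{j+1}-W_j$.

Let $\mathcal C^t$ be the covariance of $W_t$, so that $\dot{\mathcal C}^t=\sigma_t^2$. Both $|\mathcal C^t(x,y)|$ and $\int|\dot{\mathcal C}^t(x,y)|\,dt$ are at most $\Gamma(x-y)$. The Wick powers $W_t^{(r)}$ are martingales, and
$$\mathbb E\,W_t^{(r)}(x)W_{t'}^{(r)}(y)=r!\,\mathcal C^{\min(t,t')}(x,y)^r .$$
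We omit the time index at $t=n+1$.

Since $U(\cdot+\psi)$ is a polynomial bounded below, the Boué–Dupuis formula [15; 11, Theorem 2] applies:
$$-\log\mathbb Ee^{-U(W+\psi)}=\inf_u\mathbb E\Big[U(W+Y)+\tfrac12\int\|u_t\|^2dt\Big],\qquad Y=\psi+\int\sigma_tu_t\,dt .$$
The infimum is over progressively measurable controls. We need only consider controls of finite cost. For these $\|Y\|_4<\infty$, and all the terms below are integrable.

Following [11], set $v_t=u_t+4\lambda\sigma_tW_t^{(3)}$. Then $Y=\zeta+X$, where
$$\zeta=-4\lambda\int\sigma_t^2W_t^{(3)}dt,\qquad X=\psi+L,\qquad L=\int\sigma_tv_t\,dt .$$
Put
$$\mathsf v^2=\mathbb E\int\|v_t\|^2dt,\qquad\mathsf y=\|Y\|_4+2\|\zeta\|_4 .$$
The martingale property gives $\mathbb E\int W^{(3)}Y=\mathbb E\int\langle\sigma_tW^{(3)}_t,u_t\rangle\,dt$. Also,
$$8\lambda^2\,\mathbb E\int\|\sigma_tW_t^{(3)}\|^2dt=48\lambda^2\int dt\iint\dot{\mathcal C}^t(\mathcal C^t)^3=12\lambda^2\iint\mathcal C^4 .$$
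Completing the square, the cost of a control equals
$$-12\lambda^2\iint\mathcal C^4+\tfrac12\mathsf v^2+\lambda\|Y\|_4^4+\mathcal R,\tag{A1}$$
where
$$\mathcal R=\mathbb E\int\Big[4\lambda WY^3+6\lambda W^{(2)}Y^2+g_2(2WY+Y^2)+g_1Y+g_0\Big].$$

### 2. Bounds on the control

For a random field $\Xi$, define
$$[\Xi]^2=\mathbb E\iint\Xi(x)\,\mathcal C(x,y)\,\Xi(y).$$
Let $X_j=\mathbb E[X|\mathcal F_j]$ and $\Delta_j=X-X_j$. Since $\psi$ is deterministic and $v$ is adapted,
$$\Delta_j=\int_j^{n+1}\sigma_t\big(v_t-\mathbb E[v_t|\mathcal F_j]\big)dt .$$
Cauchy–Schwarz and (R2) give, for $j\ge1$,
$$\Big|\mathbb E\int\Xi L\Big|\le[\Xi]\,\mathsf v,\qquad\Big|\mathbb E\int\Xi\Delta_j\Big|\le[\Xi]\,\mathsf v,\qquad\|\Delta_j\|_2\le\beta_j^{1/2}\,\mathsf v .\tag{A2}$$
Each of $Y$, $X$, $X_j$ and $\zeta+X_j$ has $L^4$ norm at most $\mathsf y$. The field $X_j$ is independent of $w_j,\dots,w_n$.

### 3. Bounds on the explicit shift

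The field $\zeta$ lies in the third chaos. Let $\zeta_j'(x)$ be the Gaussian derivative of $\zeta(x)$ along $w_j(x)$, that is, the sum of its single contractions with $w_j(x)$:
$$\zeta_j'(x)=-12\lambda\int dt\int dz\;\dot{\mathcal C}^t(x,z)\,\mathbb E[w_j(x)W_t(z)]\,W_t^{(2)}(z).$$
The first and second derivatives along $W(x)$ are $\zeta'=\sum_j\zeta_j'$ and
$$\zeta''(x)=-24\lambda\int dt\int dz\;\dot{\mathcal C}^t(x,z)\,\mathcal C^t(x,z)^2\,W_t(z).$$

Up to constants, the covariances of these fields have the following majorants:

- $\Gamma*\Gamma^3*\Gamma$ for $\zeta$;
- $\Gamma^2*\Gamma^2*\Gamma^2$ for $\zeta_j'$ and $\zeta'$;
- $\Gamma^3*\Gamma*\Gamma^3$ for $\zeta''$.

Young's convolution inequality bounds the first two pointwise by $\|\Gamma\|_2^2\|\Gamma\|_3^3$ and $\|\Gamma\|_3^6$. It also gives $[\zeta'']^2\lesssim\|\Gamma\|_2^2\|\Gamma\|_3^6$. With hypercontractivity,
$$\sup_x\mathbb E\big[\zeta(x)^4+\zeta_j'(x)^2+\zeta'(x)^2\big]+[\zeta'']^2\preceq1.\tag{A3}$$

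The product formula reads
$$W^{(2)}\zeta=W^{(2)}\diamond\zeta+2W\diamond\zeta'+\zeta'',$$
where $\diamond$ is the Wick product. Symmetrizing a chaos kernel does not increase its norm. For fields $\Xi_1,\Xi_2$ in chaoses of fixed order, this implies
$$[\Xi_1\diamond\Xi_2]^2\lesssim\iint\mathcal C(x,y)\,\mathbb E[\Xi_1(x)\Xi_1(y)]\,\mathbb E[\Xi_2(x)\Xi_2(y)].$$
By (A3), we obtain $[W^{(2)}\diamond\zeta]^2\preceq\int\Gamma^3$ and $[W\diamond\zeta']^2\preceq\int\Gamma^2$.

Two Gaussian integrations by parts give $\mathbb E[W^{(2)}\zeta^2]=2\mathbb E\zeta'^2+2\mathbb E\zeta\zeta''$. The last term vanishes by orthogonality of chaoses. Hence
$$[W^{(2)}\zeta]\preceq1,\qquad\Big|\mathbb E\int W^{(2)}\zeta^2\Big|\preceq1.\tag{A4}$$

### 4. The remainder

There are three types of contribution to $\mathcal R$.

**Terms containing $g_r$.** We have $\mathbb EW\zeta=\mathbb EW\psi=0$ and $[g_2W]\le b^2\|\Gamma\|_2$. By (A2) and Hölder's inequality, these terms are
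$$\preceq b^2\mathsf v+b^2\mathsf y^2+b^3\mathsf y+b^4 .$$

**The term $WY^3$.** The lowest shell gives $|\mathbb E\int w_0Y^3|\preceq\mathsf y^3$.

For $j\ge1$, put $Y_j=\zeta+X_j$. Conditionally on $\mathcal F_j$, the field $X_j$ is fixed. Gaussian integration by parts and (A3) therefore give
$$\Big|\mathbb E\int w_jY_j^3\Big|=3\Big|\mathbb E\int\zeta_j'Y_j^2\Big|\preceq\mathsf y^2 .$$

It remains to bound the integral of $w_j$ against $Y^3-Y_j^3=\Delta_j(Y^2+YY_j+Y_j^2)$. The variance of $w_j(x)$ is $O(K_j)$. Split $w_j$ according to whether $|w_j(x)|\le\ell K_j^{1/2}$. The part above this threshold has $L^4$ norm at most one. Using (A2) for the other part,
$$\Big|\mathbb E\int w_j(Y^3-Y_j^3)\Big|\lesssim\ell(K_j\beta_j)^{1/2}\,\mathsf v\mathsf y^2+\mathsf y^3=\ell^{-3/2}\,\mathsf v\mathsf y^2+\mathsf y^3 .$$
Summing over at most $2\ell$ shells,
$$\Big|\mathbb E\int WY^3\Big|\le C\ell^{-1/2}\,\mathsf v\mathsf y^2+\ell^{O(1)}(\mathsf y^2+\mathsf y^3).\tag{A5}$$

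**The term $W^{(2)}Y^2$.** Since $\mathbb EW^{(2)}\zeta=0$,
$$\mathbb E\int W^{(2)}Y^2=\mathbb E\int W^{(2)}\zeta^2+2\,\mathbb E\int W^{(2)}\zeta L+\mathbb E\int W^{(2)}X^2 .$$
The first two terms are $\preceq1+\mathsf v$ by (A2) and (A4).

For the third, write $W^{(2)}=\sum_{i,j}\Xi_{ij}$ with $\Xi_{ij}=w_iw_j-\mathbb E[w_iw_j]$. By symmetry we may take $i\le j$. The term $i=j=0$ is $\preceq\mathsf y^2$. For $j\ge1$ we have $\mathbb E[\Xi_{ij}|\mathcal F_j]=0$, so
$$\mathbb E\int\Xi_{ij}X^2=\mathbb E\int\Xi_{ij}\,\Delta_j\,(X+X_j).\tag{A6}$$
If $i=0$, Hölder's inequality bounds this by $C(K_0K_j\beta_j)^{1/2}\mathsf v\mathsf y\preceq\mathsf v\mathsf y$.

If $i\ge1$, we expand about the lower of the two scales:
$$X+X_j=2X_i+\Theta,\qquad\Theta=\Delta_i+\mathbb E[\Delta_i|\mathcal F_j].$$
Here $\|\Theta\|_2\le2\beta_i^{1/2}\mathsf v$ and $\|\Theta\|_4\le4\mathsf y$.

The field $X_i$ is independent of $\Xi_{ij}$, whose covariance is bounded by $2\Gamma^2$. Thus
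$$[\Xi_{ij}X_i]^2\le2\iint\Gamma(x-y)^3\,\mathbb E|X_i(x)X_i(y)|\le2\|\Gamma\|_3^3\,\|X_i\|_2^2\preceq\mathsf y^2 .$$
By (A2), the contribution of $2X_i$ to (A6) is $\preceq\mathsf v\mathsf y$.

For the contribution of $\Theta$, split $\Xi_{ij}$ at the threshold $C\ell(K_iK_j)^{1/2}$. For large enough $C$, the exponential tail bound shows that the part above the threshold has $L^2$ norm at most one. Consequently
$$\Big|\mathbb E\int\Xi_{ij}\Delta_j\Theta\Big|\lesssim\ell\,(K_i\beta_iK_j\beta_j)^{1/2}\,\mathsf v^2+\mathsf y^2=\ell^{-4}\mathsf v^2+\mathsf y^2 .$$
There are $O(\ell^2)$ pairs $(i,j)$, so
$$\Big|\mathbb E\int W^{(2)}Y^2\Big|\le C\ell^{-2}\mathsf v^2+\ell^{O(1)}\big(1+\mathsf v+\mathsf v\mathsf y+\mathsf y^2\big).\tag{A7}$$

### 5. Conclusion

Combining the three contributions gives
$$|\mathcal R|\le C\ell^{-1/2}(\mathsf v^2+\mathsf y^4)+\ell^{O(1)}\big(b^4+b^2\mathsf v+\mathsf v\mathsf y+b^3\mathsf y+b^2\mathsf y^2+\mathsf y^3\big).$$
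Young's inequality and $\|\zeta\|_4\preceq1$ imply, for large $\Lambda$,
$$|\mathcal R|\le\tfrac14\mathsf v^2+\tfrac\lambda2\|Y\|_4^4+\ell^{O(1)}b^4 .$$
By (A1), every control has cost at least $-\mathcal E-\ell^{O(1)}b^4$, whatever the background $\psi$. This proves (7).

If $\psi=0$, the choice $v=0$ gives $Y=\zeta$ and has cost at most $-\mathcal E+\ell^{O(1)}b^4$. This proves the lower bound. ∎
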